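# A Short Proof of Uniform Consistency for Nearest Neighbor Correlation Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bjerve and Doksum's uniform consistency theorem for nearest neighbor estimates of the smooth correlation curve. The setting is theirs: regular fixed covariates, independent errors with finite fourth moments, a variance bounded away from zero, and growth conditions on the number of neighbors. Their proof also uses Lipschitz mean and variance functions, for which we substitute uniform continuity. The argument consists of the triangle inequality and a one-line recursion. It gives mean square convergence of the maximal error of the signed curve, with a finite sample bound. The same method gives a corrected form of their asymptotic normality theorem under their local smoothness and Lindeberg conditions. The last section shows by examples that a smoothness assumption and the corrections are needed.

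**1. Introduction.** A single correlation coefficient says little when a response $Y$ follows a covariate $X$ closely in one part of the covariate range and loosely in another. For such data Bjerve and Doksum (1991), cited below as BD, proposed a correlation curve, which weighs the local regression slope against the local spread of $Y$. See also Bjerve and Doksum (1993), Doksum, Blyth, Bradlow, Meng and Zhao (1994), and the review by Tjøstheim, Otneim and Støve (2018).

The main theorem of BD, their Theorem 5.1, is the uniform consistency of a nearest neighbor estimate of the squared curve. Its proof starts from an identity with a random denominator and passes through three lemmas. The first sharpens a bound of Bjerve, Doksum and Yandell (1985) by means of Kolmogorov's inequality. The second bounds the bias by a case analysis of the intervals on which the estimate is constant. The third expands the variance estimate and its expectation, and applies the first two lemmas to the resulting terms. We know of no other proof of this theorem. Uniform results such as those of Mack and Silverman (1982) and Jiang (2019) concern the regression function with random covariates.

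We keep from BD the idea that a sum over neighbors is a difference of two partial sums. Three observations replace the rest.

(i) The correlation curve is a coordinate of a unit vector. Its error can therefore be bounded with a nonrandom denominator.

(ii) The estimated standard deviation is a norm of the residuals. A bound on the error of the mean is therefore also a bound on the effect of using residuals in place of true errors. The variance estimate is never expanded, and its bias is never computed.

(iii) The largest tail sum of a sequence obeys a recursion which, when squared, bounds its second moment. This takes the place of Kolmogorov's inequality and the stopping time argument behind it.

These devices are known in other settings. The inequality in (i) is a weak form of one of Massera and Schäffer (1958). Comparing residuals with true errors is familiar in variance estimation; see Hall and Carroll (1989). The recursion in (iii) is that of Lindley (1952), squaring it is a device of Kingman (1962), and the resulting one-sided bound is a special case of an inequality of Newman and Wright (1981). Our contribution is to combine them, and we prove each in the form we use.

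The printed statement of Theorem 5.1 omits the Lipschitz conditions on the mean and variance functions that its proof uses (BD, Lemmas 5.2 and 5.3). With no smoothness condition on the variance the statement is false, as Section 5(a) shows. We prove it under a condition weaker than theirs. Their other theorem, Theorem 6.1, is treated in Section 4.

**2. The smooth correlation curve and its estimate.**

**2(a). The model.** The covariates $x_1<\cdots<x_n$ are nonrandom and may depend on $n$. We observe

$$Y_i=\mu(x_i)+e_i,\qquad i=1,\ldots,n,$$

where the errors $e_i$ are independent, with mean zero, variance $\sigma^2(x_i)$ and finite fourth moment. Put

$$V_1=\sum_{i=1}^n\sigma^2(x_i),\qquad V_2=\sum_{i=1}^n\operatorname{var}(e_i^2).$$

BD write $\sigma_2^2(x_i)$ for $\operatorname{var}(e_i^2)$.

Let $\sigma_{1n}$ be the standard deviation of the covariates and $F_n$ their empirical distribution function. The covariates are *regular* if $F_n$ converges pointwise to a continuous distribution function $F$. This is the only part of the definition in BD that we need. The support of $F$ may be unbounded.

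Write $F_n^{-1}(q)=x_{\lceil nq\rceil}$, where a subscript below $1$ or above $n$ is read as $1$ or $n$. Fix $0<t\le 1/2$, and for $x\in[x_1,x_n]$ let $x^\pm=F_n^{-1}(F_n(x)\pm t)$. The interval slope and the smooth correlation curve are

$$\beta(x)=\frac{\mu(x^+)-\mu(x^-)}{x^+-x^-},\qquad \rho_n(x)=\frac{\sigma_{1n}\beta(x)}{\{\sigma_{1n}^2\beta^2(x)+\sigma^2(x)\}^{1/2}},\tag{2.1}$$

with $0/0=0$.

**2(b). Nearest neighbors.** Let $k=k_n<n$, and let $I(z)$ be the set of indices of the $k$ covariates nearest to $z$, with ties going to the smaller index. The estimates $\hat\beta$ and $\hat\rho_n$ are given by (2.1) with $\mu$ and $\sigma^2$ replaced by

$$\hat\mu(z)=k^{-1}\sum_{i\in I(z)}Y_i,\qquad \hat\sigma^2(z)=k^{-1}\sum_{i\in I(z)}\{Y_i-\hat\mu(z)\}^2 .$$

Put $h_n=\max_{1\le i\le n-k}(x_{i+k}-x_i)$ and, for a function $g$,

$$\omega_n(g)=\sup\{|g(y)-g(z)|:\ y,z\in[x_1,x_n],\ |y-z|\le h_n\}.$$

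Call a set of $k$ consecutive indices a *window*. The covariates of a window are within $h_n$ of one another. Each $I(z)$ is a window, because a point between two others is nearer to $z$ than at least one of them. If $z\in[x_1,x_n]$, the covariates of $I(z)$ are within $h_n$ of $z$. Indeed, $z$ lies in some $[x_j,x_{j+k}]$, and this interval already supplies $k+1$ covariates that close.

**3. Consistency of the estimated correlation curve.** For $s>0$ let

$$D_n=\sup\{|\hat\rho_n(x)-\rho_n(x)|:\ x_1\le x\le x_n,\ \sigma(x)\ge s\},$$

with $\sup\emptyset=0$. This is measurable, since $\hat\rho_n(x)$ runs through only finitely many random variables as $x$ varies.

**Theorem 3.1.** *Let the covariates be regular, with $\limsup\sigma_{1n}<\infty$, and let $V_1/k^2\to0$ and $V_2/k^2\to0$. Suppose that*

$$\omega_n(\mu)\to0,\qquad\omega_n(\sigma^2)\to0,\tag{3.1}$$

*as is the case if $h_n\to0$ and $\mu$ and $\sigma^2$ are Lipschitz, or merely uniformly continuous. Then $E(D_n^2)\to0$ for every $s>0$.*

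*In particular, if $\sigma(x)\ge s>0$ on $K_n=[F_n^{-1}(t),F_n^{-1}(1-t)]$ for all large $n$, then for each $\delta>0$*

$$P\Big\{\sup_{x\in K_n}|\hat\rho_n^2(x)-\rho_n^2(x)|>\delta\Big\}\to0.\tag{3.2}$$

**Proof.** Fix $x\in[x_1,x_n]$ with $\sigma(x)\ge s$, and consider the plane vectors

$$u=(\sigma_{1n}\beta(x),\ \sigma(x)),\qquad \hat u=(\sigma_{1n}\hat\beta(x),\ \hat\sigma(x)).$$

Their first coordinates are $u_1=\rho_n(x)|u|$ and $\hat u_1=\hat\rho_n(x)|\hat u|$, so

$$|u|\{\hat\rho_n(x)-\rho_n(x)\}=(\hat u_1-u_1)+\hat\rho_n(x)(|u|-|\hat u|).$$

Since $|\hat\rho_n(x)|\le1$ and $|u|\ge s$,

$$|\hat\rho_n(x)-\rho_n(x)|\le 2|\hat u-u|/s.\tag{3.3}$$

Next, $d_n=\min_{x_1\le x\le x_n}(x^+-x^-)$ is bounded away from zero for large $n$. To see this, cut the line into finitely many intervals of equal $F$-probability less than $t/2$. For large $n$, any two adjacent intervals together hold fewer than $nt$ covariates. Each $[x^-,x^+]$ holds at least $nt$, so it contains one of these fixed intervals.

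To bound $|\hat u-u|$, let $R_1$ and $R_2$ be the largest values of $|\sum e_i|$ and $|\sum\{e_i^2-\sigma^2(x_i)\}|$ over all sets of consecutive indices, and put

$$A=\omega_n(\mu)+R_1/k,\qquad B=\omega_n(\sigma^2)+R_2/k.$$

If $z\in[x_1,x_n]$ is within $h_n$ of all the covariates of a window $I$, these definitions give

$$\Big|k^{-1}\sum_{i\in I}Y_i-\mu(z)\Big|\le A,\qquad \Big|k^{-1}\sum_{i\in I}e_i^2-\sigma^2(z)\Big|\le B.\tag{3.4}$$

With $z=x^\pm$ and $I=I(x^\pm)$, the first inequality yields $|\hat\beta(x)-\beta(x)|\le2A/d_n$.

Now take $I=I(x)$, and use the norm $\|a\|=(k^{-1}\sum_{i\in I}a_i^2)^{1/2}$. For $i\in I$, the residual $Y_i-\hat\mu(x)$ differs from $e_i$ by $\mu(x_i)-\hat\mu(x)$. This is at most $A$ in absolute value, by (3.4) with $z=x_i$. As $\hat\sigma(x)$ is the norm of the residuals, it is within $A$ of $\|e\|$. By (3.4) with $z=x$, in turn, $\|e\|$ is within $B/\{\|e\|+\sigma(x)\}\le B/s$ of $\sigma(x)$.

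None of these bounds depends on $x$, so (3.3) gives

$$D_n\le\frac2s\Big\{\Big(1+\frac{2\sigma_{1n}}{d_n}\Big)A+\frac Bs\Big\}.\tag{3.5}$$

This holds for every outcome. Independence is used only in the following lemma.

**Lemma 3.1.** *Let $Z_1,\ldots,Z_n$ be independent with mean zero and $V=\sum E(Z_i^2)<\infty$. Let $R$ be the largest value of $|\sum Z_i|$ over sets of consecutive indices. Then $E(R^2)\le4V$.*

**Proof.** Let $T_j=\max_{0\le l\le j}\sum_{l<i\le j}Z_i$. Then $T_0=0$ and $T_j=\max(0,T_{j-1}+Z_j)$. Since $Z_j$ is independent of $T_{j-1}$,

$$E(T_j^2)\le E\{(T_{j-1}+Z_j)^2\}=E(T_{j-1}^2)+E(Z_j^2).$$

Hence $E(T_n^2)\le V$, and the same holds for the variable $T_n'$ formed from the $-Z_i$. A sum over consecutive indices is a difference of two tail sums $\sum_{l<i\le n}Z_i$, both of which lie in $[-T_n',T_n]$. Thus $R\le T_n+T_n'$, and $E(R^2)\le4V$. ∎

The lemma gives $E(R_1^2)\le4V_1$ and $E(R_2^2)\le4V_2$. So $A$ and $B$ tend to zero in mean square, and by (3.5) so does $D_n$. Finally, $|\hat\rho_n^2-\rho_n^2|\le2|\hat\rho_n-\rho_n|$, so for large $n$ the probability in (3.2) is at most $4E(D_n^2)/\delta^2$. ∎

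**Remark 3.1.** Statement (3.2) is the conclusion of Theorem 5.1 of BD. They assume $h_n\to0$, and their Lipschitz condition (5.5) bounds both moduli in (3.1) by $ch_n$. Every other hypothesis above appears in their statement. The conclusion $E(D_n^2)\to0$ is stronger than theirs: it covers the sign of the curve, and it holds out to the extreme covariates wherever $\sigma\ge s$.

**Remark 3.2.** For every $n$ with $d_n>0$, with no asymptotic assumption, (3.5) and the lemma give

$$\{E(D_n^2)\}^{1/2}\le\frac2s\Big(1+\frac{2\sigma_{1n}}{d_n}\Big)\Big\{\omega_n(\mu)+\frac{2\sqrt{V_1}}k\Big\}+\frac2{s^2}\Big\{\omega_n(\sigma^2)+\frac{2\sqrt{V_2}}k\Big\}.$$

**4. Asymptotic normality.** Let $z_-<z_0<z_+$ be three points, which may depend on $n$. In this section $\rho_n$ and $\hat\rho_n$ denote (2.1) and its estimate with $(z_-,z_0,z_+)$ in place of $(x^-,x,x^+)$.

An array of independent centered variables $\xi_i$, with $k$ in each row, satisfies the *Lindeberg condition* if $k^{-1}\sum E(\xi_i^2;\,|\xi_i|>\eta\sqrt k)\to0$ for each $\eta>0$. If also $k^{-1}\sum E(\xi_i^2)\to v<\infty$, Lindeberg's central limit theorem states that $k^{-1/2}\sum\xi_i$ tends in law to $N(0,v)$.

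**Theorem 4.1.** *Let $k\to\infty$, and assume the following, where $j$ runs through $-,0,+$.*

*(a) There are finite limits*

$$\lambda_n=\frac{\sigma_{1n}}{z_+-z_-}\to\lambda,\qquad \Delta_n=\mu(z_+)-\mu(z_-)\to\Delta,$$

$$\sigma^2(z_j)\to v_j,\qquad k^{-1}\sum_{i\in I(z_0)}\operatorname{var}(e_i^2)\to w,$$

*and $\lambda^2\Delta^2+v_0>0$.*

*(b) The three windows $I(z_j)$ are disjoint for large $n$, and*

$$\max_{i\in I(z_j)}\{|\mu(x_i)-\mu(z_j)|+|\sigma^2(x_i)-\sigma^2(z_j)|\}=o(k^{-1/2}).$$

*(c) The arrays $\{e_i:i\in I(z_\pm)\}$ and $\{e_i^2-\sigma^2(x_i):i\in I(z_0)\}$ satisfy the Lindeberg condition.*

*Then $\sqrt k(\hat\rho_n-\rho_n)$ tends in law to $N(0,\gamma^2)$, where*

$$\gamma^2=\frac{\lambda^2\{v_0^2(v_-+v_+)+\Delta^2w/4\}}{(\lambda^2\Delta^2+v_0)^3}.$$

*Moreover, $\sqrt k(\hat\rho_n^2-\rho_n^2)$ tends in law to $N(0,4\rho^2\gamma^2)$, where $\rho=\lim\rho_n$.*

**Proof.** Let $U_\pm$ and $U_0$ be the row sums of the arrays in (c), divided by $\sqrt k$. They are independent for large $n$, and they tend in law to $N(0,v_\pm)$ and $N(0,w)$. By (b),

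$$\sqrt k\{\hat\mu(z_+)-\hat\mu(z_-)-\Delta_n\}=U_+-U_-+o(1).$$

Let $\bar e$ be the average error over $I(z_0)$, and let $\|\cdot\|$ be the norm of Section 3 on this window. By (b), the residuals differ from $e_i-\bar e$ by $o(k^{-1/2})$, uniformly in $i$. The triangle inequality gives $\hat\sigma(z_0)=\|e-\bar e\|+o(k^{-1/2})$. Here $\|e-\bar e\|^2=\|e\|^2-\bar e^2$, with $E\|e\|^2=O(1)$ and $E(\bar e^2)=O(1/k)$. Squaring and using (b) again, we get

$$\sqrt k\{\hat\sigma^2(z_0)-\sigma^2(z_0)\}=U_0+o_P(1).$$

The function $(l,y,v)\mapsto ly(l^2y^2+v)^{-1/2}$ is continuously differentiable near $(\lambda,\Delta,v_0)$. The mean value theorem in $(y,v)$, at $l=\lambda_n$, gives

$$\sqrt k(\hat\rho_n-\rho_n)=\frac{\lambda\{v_0(U_+-U_-)-\Delta U_0/2\}}{(\lambda^2\Delta^2+v_0)^{3/2}}+o_P(1).$$

This proves the first assertion. For the second, multiply by $\hat\rho_n+\rho_n$, which tends to $2\rho$ in probability. ∎

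**Remark 4.1.** In Section 6 of BD the three points are $F^{-1}(p-t)$, $F^{-1}(p)$ and $F^{-1}(p+t)$, and $\sigma_{1n}$ tends to a limit $\sigma_1$. Their condition (6.3) says that the windows have radius $o(k^{-1/2})$. With their local Lipschitz conditions, this gives (b) and the limits in (a). The inequality in (a) says that the denominator of their variance formula is nonzero, and (c) follows from their Lindeberg–Feller assumptions. So Theorem 4.1 applies under their hypotheses.

**Remark 4.2.** Our conclusion differs from the printed Theorem 6.1 in two respects. First, the variance printed there belongs to the squared curve: it equals $4\rho^2\gamma^2$ once the factor $\sigma_1^4$ is restored to their $\sigma_A^2$. Second, we center at $\rho_n$. Centering at $\rho$ gives the same limit exactly when $\sqrt k(\rho_n-\rho)\to0$. Section 5(b) shows that both changes are needed.

**5. Examples.** Throughout, the errors are normal, $t=1/4$, and the curve is evaluated at $1/2$. The covariates are regular with $F$ uniform on $[0,1]$, and $\sigma_{1n}^2\to1/12$.

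**5(a). A discontinuous variance.** Take $n$ even, $x_i=i/n$, $k=\lfloor n^{3/4}\rfloor$ and $\mu(x)=x$. Let $\sigma(1/2)=2$ and $\sigma(x)=1$ elsewhere. Then $h_n\to0$, and $V_1$ and $V_2$ are $O(n)=o(k^2)$, so every hypothesis printed in Theorem 5.1 of BD holds.

The one exceptional observation does not affect the limits of the averages, so $\hat\beta(1/2)$ and $\hat\sigma^2(1/2)$ both tend to $1$ in probability. Hence $\hat\rho_n^2(1/2)\to1/13$ in probability, whereas $\rho_n^2(1/2)\to1/49$. Thus (3.1) cannot simply be dropped.

**5(b). The limiting variance and the centering.** Take $k=\lfloor\sqrt n\rfloor$, $\sigma\equiv1$ and $(z_-,z_0,z_+)=(1/4,1/2,3/4)$. The hypotheses of Section 6 of BD hold in both of the following cases.

First let $x_i=i/n$ and $\mu\equiv0$. Then $\rho_n=\rho=0$, and Theorem 4.1 shows that $\sqrt k\,\hat\rho_n$ tends in law to $N(0,2/3)$. The variance printed in Theorem 6.1 is zero.

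Next let $x_i=(1-k^{-1/4})i/n$ and $\mu(x)=x$. Then

$$\rho_n=\frac{\sigma_{1n}}{(\sigma_{1n}^2+1)^{1/2}},\qquad \sigma_{1n}=(1-k^{-1/4})\Big(\frac{1-n^{-2}}{12}\Big)^{1/2}.$$

So $\sqrt k(\rho_n-\rho)\to-\infty$, and by Theorem 4.1, $\sqrt k(\hat\rho_n-\rho)$ has no limit in law.
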